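# KERNEL SELECTION BY POPULATION MONTE CARLO WITHOUT RAO–BLACKWELLIZATION

Claude

*Autonomous unpublished manuscript*

Douc, Guillin, Marin and Robert showed that the basic $D$-kernel population Monte Carlo algorithm does not adapt over a fixed number of iterations when the sample size $N$ tends to infinity. We ask what it does when it is left running. For positive target and proposal densities, it eventually discards all kernels but one. If at least one kernel has importance weights of finite variance, we prove that, as $N\to\infty$, the survivor is drawn with probability proportional to its initial weight times its effective sample size. The choice is made in $O(N)$ iterations, and every kernel of infinite variance is lost in $o(N)$. Without any moment assumption, we also give finite-sample bounds on the lifetimes of the kernels. For product models with finite variances and a consistent initial sample, these yield a Rényi selection criterion, which passes from the Kullback divergence to the chi-square divergence as the budget grows. In a Gaussian example, with probability tending to one, the basic algorithm ends with a finite variance proposal and the Rao–Blackwellized one with an infinite variance proposal.

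## 1. Introduction.

**1.1. *A scheme that seems not to learn.*** The $D$-kernel population Monte Carlo (PMC) algorithm [5, 9] moves $N$ points with a mixture of $D$ fixed kernels. It then resets the weight of each kernel to the share of importance weight carried by the points that it produced. In the basic version, a point is weighted against its own kernel alone.

Douc et al. ([9], Proposition 3.1) proved that, at any fixed iteration, the mixture weights of this version converge to their starting value $1/D$ as $N\to\infty$. They concluded that iterating it brings no gain, and replaced it with a Rao–Blackwellized version. Later work has developed that version and other modified updates [4, 10, 11, 14, 22].

For finite $N$, however, a kernel that receives no point is lost for good, so the basic algorithm must end with a single kernel. Which one does it keep? We show that the choice is informative and has an explicit law. Let $m_d$ be the second moment of the importance weight of kernel $d$, for a parent drawn from the target, so that $N/m_d$ is the usual effective sample size [15]. With positive densities, uniform initial weights and $\min_d m_d<\infty$,

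$$
\mathbb P(\text{kernel } d \text{ survives})\ \xrightarrow[N\to\infty]{}\ \frac{1/m_d}{1/m_1+\cdots+1/m_D}. \tag{1}
$$

**1.2. *Selection against variance.*** The closest earlier work is in population genetics. Gillespie [12] found, through a diffusion approximation, that of two types with equal mean offspring number the less variable one is favored. His fixation formula has the form (1) with $D=2$; see also [17, 19, 23]. Frequency processes of two different continuous-state branching processes, stable ones included, are constructed in [3, 13]. In neutral models, the order in which types are lost is studied in [1, 18].

For independent proposals with light-tailed weights, this literature thus suggests (1). The PMC problem has two further difficulties. The law of an importance weight depends on the location of the parent, so the mixture weights are not a Markov chain, and no ergodicity is available for the locations. Moreover, some kernels may have arbitrarily heavy-tailed weights.

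We deal with both without passing to a limit process. Our main tool is an exact representation of the algorithm, at each $N$, by one level per kernel. The idea of levels comes from the lookdown constructions of Donnelly and Kurtz [8] and Kurtz and Rodrigues [16]. The change of variable that linearizes their motion is the classical one for critical branching processes [21].

**1.3. *Plan.*** Section 2 describes the algorithm and Section 3 builds the levels. Section 4 proves (1), together with the law of the whole elimination order and an extension to power tails. Section 5 gives finite-sample bounds and applies them in high dimension. Section 6 contains three examples.

## 2. The basic $D$-kernel algorithm.

**2.1. *Framework.*** Let $\pi$ be the normalized target density with respect to a $\sigma$-finite measure $\mu$ on $\Omega$. Let $\nu_0$ be an initial density and $q_1,\dots,q_D$ transition densities. We assume throughout that $N\ge2$ and that

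(A1) $\quad\pi$, $\nu_0$ and the $q_d$ are positive almost everywhere.

This makes all importance weights positive and finite, so that the algorithm is defined at all times. Write

$$
\bar\pi=\pi\otimes\pi,\qquad w_d(x,y)=\frac{\pi(y)}{q_d(x,y)},\qquad m_d=\bar\pi(w_d)\in[1,\infty].
$$

Fix a probability vector $a$ with positive entries; in [9], $a_d=1/D$.

BASIC $D$-KERNEL PMC ALGORITHM. At time $0$, draw $x_{k,0}$ i.i.d. from $\nu_0$, and set $\omega_{k,0}=(\pi/\nu_0)(x_{k,0})$ and $\alpha_0=a$. At every time, write $S_t=\sum_k\omega_{k,t}$ and $\eta_t=S_t^{-1}\sum_k\omega_{k,t}\delta_{x_{k,t}}$. At time $t\ge1$:

(a) independently for $k=1,\dots,N$, draw a parent $\tilde x_k\sim\eta_{t-1}$ and an independent label $K_{k,t}\sim\alpha_{t-1}$;

(b) draw $x_{k,t}\sim q_{K_{k,t}}(\tilde x_k,\cdot)$ and set $\omega_{k,t}=w_{K_{k,t}}(\tilde x_k,x_{k,t})$;

(c) set $\alpha_{t,d}=S_t^{-1}\sum_k\omega_{k,t}\mathbb I\{K_{k,t}=d\}$.

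The *lifetime* of kernel $d$ is $T_d=\inf\{t:\alpha_{t,d}=0\}$. At each step, all labels agree with conditional probability at least $D^{1-N}$. Almost surely, therefore, exactly one lifetime is infinite. We call the corresponding index $\kappa_N$ the *survivor*.

We need a version of the effective sample size that makes sense without moments. For $u>0$, let

$$
r_d(x,u)=\int\min\{1,w_d(x,y)/u\}\,\pi(dy),\qquad \mathcal E_d(u)=\frac1{\pi(r_d(\cdot,u))}.
$$

The function $\mathcal E_d\ge1$ is nondecreasing and tends to infinity, while $\mathcal E_d(u)/u$ is nonincreasing and tends to $1/m_d$. Related tail functionals govern the sample size needed for a single importance sampling step [2, 6].

**2.2. *Unnormalized masses.*** Let $\mathcal F_t$ be generated by the algorithm up to time $t$. Put

$$
Y_t=\prod_{r=0}^t\frac{S_r}N,\qquad Y_{t,d}=Y_t\alpha_{t,d},\qquad \Gamma_t=Y_t\eta_t .
$$

For $t\ge1$, let $\Gamma_{t,d}$ be the part of $\Gamma_t$ carried by the points with label $d$. Its mass is $Y_{t,d}$. The importance sampling identity gives

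$$
\mathbb E[\Gamma_{t,d}(f)\mid\mathcal F_{t-1}]=Y_{t-1,d}\,\pi(f),\qquad \mathbb E\,\Gamma_t(f)=\pi(f). \tag{2}
$$

In particular, $(Y_{t,d})$ and $(Y_t)$ are nonnegative martingales. The next lemma takes the place of an ergodicity assumption.

**LEMMA 2.1.** *Under* (A1), *for every* $f\in L^1(\pi)$,

$$
\sup_{t\ge0}\ \mathbb E\big[Y_t\,|\eta_t(f)-\pi(f)|\big]\ \xrightarrow[N\to\infty]{}\ 0 .
$$

PROOF. With $\bar f=f-\pi(f)$, the expectation is $\mathbb E|\Gamma_t(\bar f)|$, which is at most $2\pi(|f|)$ by (2). By truncation and scaling we may thus assume $|\bar f|\le1$.

For $t\ge 1$, given $\mathcal F_{t-1}$, the ratio $\Gamma_t(\bar f)/Y_{t-1}$ is the average of the i.i.d. centered variables $\omega_{k,t}\bar f(x_{k,t})$. Split each of them according to whether $\omega_{k,t}\le N$, and center both parts. The first average has conditional variance at most

$$
\bar r=\sum_d\alpha_{t-1,d}\,\eta_{t-1}(r_d(\cdot,N))\le1,
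$$

and the second has conditional $L^1$ norm at most $2\bar r$. By the Cauchy–Schwarz inequality and (2),

$$
\mathbb E|\Gamma_t(\bar f)|\le3\,\mathbb E\big[Y_{t-1}\sqrt{\bar r}\,\big]\le3\Big(\sum_d1/\mathcal E_d(N)\Big)^{1/2}\longrightarrow0 .
$$

The case $t=0$ is the $L^1$ law of large numbers. $\square$

## 3. An exact representation by levels.

**3.1. *One iteration.*** For $s>0$, define

$$
h_d(x,s)=\int\big(1-e^{-sw_d(x,y)}\big)q_d(x,y)\,\mu(dy)=s\{1-g_d(x,s)\},
$$

where

$$
g_d(x,s)=\int\psi(sw_d(x,y))\,\pi(dy),\qquad \psi(u)=\int_0^1(1-e^{-uv})\,dv .
$$

The function $\psi$ is increasing and concave, with $\psi(0)=0$, $\psi'(0)=1/2$ and $\psi(u)\ge e^{-1}\min(1,u)$.

Set $h_{t,d}(s)=\eta_t(h_d(\cdot,s))$ and $g_{t,d}(s)=\eta_t(g_d(\cdot,s))$. Then $h_{t,d}$ is an increasing bijection from $(0,\infty)$ onto $(0,1)$. Since the weights have mean one, Jensen's inequality gives

$$
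h_{t,d}(s)\le1-e^{-s}. \tag{3}
$$

Below, an exponential variable of rate $0$ equals $+\infty$.

**LEMMA 3.1.** *Let* $(K_k,\omega_k)_{k\le N}$ *be i.i.d., with* $K_k\sim\alpha$ *and* $\omega_k>0$, *and let* $h_d(s)=\mathbb E[1-e^{-s\omega_1}\mid K_1=d]$. *Given these pairs, let* $\ell_1,\dots,\ell_D$ *be independent exponentials with rates* $\sum_k\omega_k\mathbb I\{K_k=d\}$.

*Independently, take* $G\sim\mathrm{Gamma}(N+1,1)$. *Independently again, take a unit Poisson process on* $(0,\infty)$ *with an extra point at* $0$, *give its points i.i.d. marks of law* $\alpha$, *and let* $E_d$ *be the first point marked* $d$. *Then the variables*

$$
L_d=\begin{cases}G\,h_d(\ell_d),&\ell_d<\infty,\\ G+E_d,&\ell_d=\infty,\end{cases}
$$

*are independent exponentials with rates* $\alpha_d$.

PROOF. We may realize $\ell_d$ as $\min\{\xi_k/\omega_k:K_k=d\}$, with independent standard exponentials $\xi_k$. Given $K_k=d$, the ratio $\xi_k/\omega_k$ has the continuous distribution function $h_d$. Hence the variables $U_k=h_{K_k}(\xi_k/\omega_k)$ are i.i.d. uniform and independent of the labels.

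It follows that $\{GU_1,\dots,GU_N,G\}$ is distributed as the first $N+1$ points of a unit Poisson process. Mark $GU_k$ with $K_k$, and use the auxiliary process, shifted by $G$, on $[G,\infty)$. The result is a unit Poisson process with i.i.d. marks of law $\alpha$, and $L_d$ is its first point marked $d$. The marking theorem gives the claim. $\square$

**3.2. *The whole trajectory.*** Let $(G_t)_{t\ge1}$ be i.i.d. $\mathrm{Gamma}(N+1,1)$ variables, independent of the algorithm, and put $\mathcal G_t=\mathcal F_t\vee\sigma(G_1,\dots,G_t)$.

**PROPOSITION 3.2.** *Under* (A1), *for every* $n$ *there exist, on an extension of the probability space, levels* $(L_{t,d})_{0\le t\le n,\,d\le D}$ *such that:*

(i) *given* $\mathcal G_t$, *the* $L_{t,d}$ *are independent exponentials with rates* $\alpha_{t,d}$;

(ii) *for* $t<n$, *we have* $\alpha_{t+1,d}>0$ *if and only if* $L_{t,d}<G_{t+1}$, *and in that case*

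$$
L_{t,d}=G_{t+1}\,h_{t,d}(L_{t+1,d}/S_{t+1}). \tag{4}
$$

PROOF. Draw $L_n$ according to (i) and proceed backward in time. Suppose that $L_{t+1}$ satisfies (i). Given $\mathcal G_{t+1}$, the variables $\ell_d=L_{t+1,d}/S_{t+1}$ are then independent exponentials with rates $\sum_k\omega_{k,t+1}\mathbb I\{K_{k,t+1}=d\}$.

These rates do not involve $G_{t+1}$. Lemma 3.1 therefore applies conditionally on $\mathcal G_t$, with $G=G_{t+1}$ and a fresh auxiliary process. It defines $L_t$ and gives both properties. $\square$

The factors $G_{t+1}$ and $S_{t+1}$ in (4) are common to all kernels, so the levels change order only through differences between the maps $h_{t,d}$. This already gives a comparison at every sample size.

**COROLLARY 3.3.** *Assume* (A1) *and* $h_j\le h_i$. *Then* $\mathbb P(T_i<T_j)\le a_j/(a_i+a_j)$ *for every* $N$.

The hypothesis holds if, from every parent, the weight of kernel $i$ is smaller than that of kernel $j$ in the convex order.

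PROOF. By Proposition 3.2(ii), $L_{t,i}\le L_{t,j}$ implies $L_{t+1,i}\le L_{t+1,j}$. Hence $\mathbb P(T_i\le n,\,T_i<T_j)\le\mathbb P(L_{0,j}<L_{0,i})=a_j/(a_i+a_j)$. Let $n\to\infty$. $\square$

## 4. The selection law.

**4.1. *Statement.*** In this section the model is fixed and $N\to\infty$. The following assumption covers both finite variances and power tails.

(A2) There is $b\in(0,1]$ such that, for every $d$ and almost every $x$, the limit $v_d(x)=\lim_{s\downarrow0}s^{-b}g_d(x,s)$ exists in $[0,\infty]$, and $c_d=\pi(v_d)>0$. The set $\mathcal D=\{d:c_d<\infty\}$ is nonempty, and $\sup_{s>0}s^{-b}g_d(\cdot,s)\in L^1(\pi)$ for $d\in\mathcal D$.

**THEOREM 4.1.** *Under* (A1) *and* (A2), *let* $p_d=a_dc_d^{-1/b}\big/\sum_ja_jc_j^{-1/b}$.

(i) *For every enumeration* $d_1,\dots,d_k$ *of* $\mathcal D$,

$$
\mathbb P\big(T_{d_1}>\cdots>T_{d_k},\ \text{and } T_{d_k}>T_j\text{ for all }j\notin\mathcal D\big)\longrightarrow\prod_{l=1}^k\frac{p_{d_l}}{p_{d_l}+\cdots+p_{d_k}} .
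$$

*In particular,* $\mathbb P(\kappa_N=d)\to p_d$.

(ii) *The variables* $N^{-b}\max_{d\ne\kappa_N}T_d$ *and* $N^b/T_d$ $(d\in\mathcal D)$ *are bounded in probability. For* $j\notin\mathcal D$, $N^{-b}T_j\to0$ *in probability.*

**COROLLARY 4.2.** *Assume* (A1) *and* $\min_dm_d<\infty$. *Then Theorem 4.1 holds with* $b=1$, $\mathcal D=\{d:m_d<\infty\}$ *and*

$$
p_d=\frac{a_d/m_d}{\sum_ja_j/m_j}.
$$

PROOF. As $s\downarrow0$, $\psi(sw)/s$ increases to $w/2$. By monotone convergence, (A2) holds with $b=1$ and $c_d=m_d/2$. $\square$

The corollary measures the gain from iterating. With parents drawn from $\pi$, an importance weight under the mixture $\alpha$ has second moment $\sum_d\alpha_dm_d$. Suppose that $a$ is uniform and all $m_d$ are finite. This criterion starts at the *arithmetic* mean of the $m_d$. Its expected final value converges to their *harmonic* mean:

$$
\mathbb E\,m_{\kappa_N}\longrightarrow\frac D{\sum_d1/m_d}\le D\min_dm_d .
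$$

**4.2. *A common clock.*** Fix $C,\delta>0$, and take the levels of Proposition 3.2 with $n=\lceil CN^b\rceil$. Since $\mathbb E[N/G_t]=1$, the process

$$
X_t=Y_t\prod_{r=1}^t\frac N{G_r}
$$

is a positive $(\mathcal G_t)$-martingale with mean one. Define

$$
z_{t,d}=\Big(\frac{X_t}{L_{t,d}}\Big)^b,\qquad \Delta_t=\Big(\frac{X_t}{G_{t+1}}\Big)^b,\qquad A_t=\sum_{r<t}\Delta_r,\qquad \sigma=n\wedge\inf\{t:X_t\le\delta\}.
$$

Kernel $d$ is alive at time $t$ exactly when $z_{t,d}>0$. If it is alive at time $t+1$, put $s=L_{t+1,d}/S_{t+1}$. Then (4) reads

$$
z_{t+1,d}=\Delta_ts^{-b},\qquad z_{t,d}-z_{t+1,d}=\Delta_t\,\varphi_{t,d}(s),\qquad \varphi_{t,d}(s):=h_{t,d}(s)^{-b}-s^{-b}. \tag{5}
$$

From $h_{t,d}(s)=s\{1-g_{t,d}(s)\}$ and $b\le1$, we get

$$
b\,s^{-b}g_{t,d}(s)\le\varphi_{t,d}(s)\le\frac{b\,s^{-b}g_{t,d}(s)}{1-g_{t,d}(s)} . \tag{6}
$$

By Chernoff's bound, $G_1,\dots,G_n$ all lie in $[N/2,2N]$ with probability tending to one. On that event,

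$$
(\delta/2N)^b\le\Delta_t\le\big(2\sup_rX_r/N\big)^b\qquad(t<\sigma). \tag{7}
$$

Doob's inequality gives $\mathbb P(\sup_rX_r>x)\le1/x$. So $A_\sigma$ is bounded in probability and $\max_{t<\sigma}\Delta_t\to0$ in probability.

Finally, $X_t^b\le\delta^{b-1}X_t$ for $t<\sigma$, and $\mathbb E\,G_t^{-b}\le N^{-b}$. As the $G_t$ are independent of the algorithm, Lemma 2.1 gives, for $f\in L^1(\pi)$,

$$
\mathbb E\sum_{t<\sigma}\Delta_t|\eta_t(f)-\pi(f)|\le\delta^{b-1}\frac n{N^b}\sup_t\mathbb E\big[Y_t|\eta_t(f)-\pi(f)|\big]\longrightarrow0 . \tag{8}
$$

Set $\zeta_d=z_{0,d}/(bc_d)$, which is zero for $d\notin\mathcal D$. The next result says that kernel $d$ dies when the clock $A$ reaches $\zeta_d$.

**PROPOSITION 4.3.** *Under* (A1) *and* (A2), *for every* $\varepsilon>0$, *the following hold for all* $t\le\sigma$ *with probability tending to one:*

(i) $z_{t,d}\ge bc_d(\zeta_d-A_t-\varepsilon)$ *for* $d\in\mathcal D$;

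(ii) *for every* $d$, *if* $A_t\ge\zeta_d+\varepsilon$ *then* $z_{t,d}=0$.

PROOF. We drop the index $d$ from $z$, $L$, $g$, $h$ and $\varphi$. The terms $o_{\mathbb P}(1)$ below are uniform in $t$.

(i) Put $z_*=bc_d\varepsilon/2$. For $s_0\in(0,1)$, let $v^+(x)=\sup_{s\le s_0}s^{-b}g_d(x,s)$. By (8),

$$
\beta_N:=\frac2{z_*}\max_{t<\sigma}\Delta_t\,\eta_t(v^+)\longrightarrow0\quad\text{in probability}.
$$

Let $t_*=\sigma\wedge\inf\{t:z_t<z_*\}$. For $t<t_*$, put $u_t=L_t/G_{t+1}=(\Delta_t/z_t)^{1/b}$. With probability tending to one, $\beta_N\le1/2$ and $2u_t\le s_0$ for all these $t$.

On that event the kernel is alive at time $t+1$, and the number $s$ in (5) solves $h_t(s)=u_t$. Also $g_t(2u_t)\le(2u_t)^b\eta_t(v^+)\le\beta_N$. Thus $h_t(2u_t)\ge u_t$, which gives $s\le2u_t$. By (6), $\varphi_t(s)\le b\,\eta_t(v^+)/(1-\beta_N)$. Summing (5) and using (8),

$$
z_t\ge z_0-b\,\pi(v^+)A_t-o_{\mathbb P}(1)\qquad(t\le t_*).
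$$

As $s_0\downarrow0$, $\pi(v^+)\to c_d$ by dominated convergence, and $A_\sigma$ is bounded in probability. So, with probability tending to one, $z_t\ge z_0-bc_dA_t-z_*$ for all $t\le t_*$. This implies (i) up to time $t_*$. If $t_*<\sigma$, it also gives $z_0-bc_dA_{t_*}-2z_*<0$, and (i) is trivial from then on.

(ii) Let $v^-(x)=\min\{1/s_0,\ \inf_{s\le s_0}s^{-b}g_d(x,s)\}$, with $s_0$ so small that $\pi(v^-)>0$. For $s\le s_0$, (6) gives $\varphi_t(s)\ge b\,\eta_t(v^-)$. For $s>s_0$, (3) gives

$$
\varphi_t(s)\ge\inf_{s'\ge s_0}\{(1-e^{-s'})^{-b}-s'^{-b}\}>0 .
$$

Since $v^-$ is bounded, there is a constant $c_*=c_*(s_0)>0$ such that $\varphi_t(s)\ge c_*\eta_t(v^-)$ for all $s$.

Fix any $z_*>0$. With probability tending to one, $\max_{r<\sigma}\Delta_r\le z_*s_0^b$. Suppose that $z_t>0$ for some $t\le\sigma$. The sequence $z$ is nonincreasing, and the steps $r<t$ fall into three classes:

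- If $z_{r+1}\ge z_*$, then $s\le s_0$ by (5). The decrements of $z$ over these steps total at most $z_0$.
- The decrements over the steps with $z_r<z_*$ total at most $z_*$.
- At most one other step remains.

Together with (8), this yields

$$
\pi(v^-)A_t=\sum_{r<t}\Delta_r\eta_r(v^-)+o_{\mathbb P}(1)\le\frac{z_0}b+\frac{z_*}{c_*}+o_{\mathbb P}(1).
$$

By monotone convergence, $\pi(v^-)\uparrow c_d$ as $s_0\downarrow0$, whether or not $c_d$ is finite. Moreover, $z_0$ is bounded in probability. Choosing first $s_0$ and then $z_*$ small gives $A_t<\zeta_d+\varepsilon$, outside an event of arbitrarily small limiting probability. $\square$

PROOF OF THEOREM 4.1. For $d\in\mathcal D$,

$$
\zeta_d=b^{-1}X_0^b\,\big(c_d^{1/b}L_{0,d}\big)^{-b}.
$$

The variables $c_d^{1/b}L_{0,d}$ are independent exponentials with rates $a_dc_d^{-1/b}$. So $\mathbb P(\zeta_{d_1}>\cdots>\zeta_{d_k})$ is exactly the product in (i). We show that the lifetimes are ordered like the $\zeta_d$.

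Fix $\rho>0$. Since $X_0\to1$ in probability, there is $\varepsilon>0$, not depending on $C$ or $\delta$, with the following property. For large $N$, with probability at least $1-\rho$, the $\zeta_d$ $(d\in\mathcal D)$ lie in $(3\varepsilon,1/\varepsilon)$ and differ pairwise by more than $3\varepsilon$.

By Proposition 3.2(i), $\mathbb P(z_{t,d}>z\mid\mathcal G_t)\le X_tz^{-1/b}$. Summing over the values of the stopping time $\sigma$ gives

$$
\mathbb P(X_\sigma\le\delta,\ z_{\sigma,d}>bc_d\varepsilon)\le\delta\,(bc_d\varepsilon)^{-1/b}\qquad(d\in\mathcal D). \tag{9}
$$

Choose $\delta$ so that these bounds sum to at most $\rho$, and then $C$ so that $C(\delta/2)^b\ge1/\varepsilon$. Outside an event of probability $2\rho+o(1)$, the $\zeta_d$ are separated as above, none of the events in (9) occurs, $\max_{t<\sigma}\Delta_t\le\varepsilon$, and (7) and the conclusions of Proposition 4.3 hold. We work on the remaining event.

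Let $i_*$ maximize $\zeta_d$. If $X_\sigma>\delta$, then $\sigma=n$ and (7) gives $A_\sigma\ge1/\varepsilon$. Otherwise $z_{\sigma,i_*}\le bc_{i_*}\varepsilon$, and Proposition 4.3(i) applies. In both cases,

$$
A_\sigma\ge\zeta_{i_*}-2\varepsilon .
$$

Now suppose that $\zeta_j<\zeta_i$. Then $i\in\mathcal D$ and $\zeta_i-\zeta_j>3\varepsilon$. The first time $t$ with $A_t\ge\zeta_j+\varepsilon$ satisfies $t\le\sigma$ and $A_t\le\zeta_j+2\varepsilon$. Proposition 4.3 gives $z_{t,j}=0<z_{t,i}$, that is, $T_j\le t<T_i$. As $\rho$ is arbitrary, (i) follows.

On the same event, $\kappa_N=i_*$ and $T_j\le\sigma\le n$ for all $j\ne i_*$. This proves the first claim in (ii). For $d\in\mathcal D\setminus\{i_*\}$, Proposition 4.3(i) gives $A_{T_d}\ge\zeta_d-\varepsilon\ge2\varepsilon$, and the upper bound in (7) proves the second claim.

For $j\notin\mathcal D$, apply Proposition 4.3(ii) with the same $C,\delta$ and an arbitrary $\varepsilon'>0$. Outside a further event of vanishing probability, $(T_j-1)(\delta/2N)^b\le A_{T_j-1}<\varepsilon'$. This proves the last claim. $\square$

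## 5. Finite sample sizes.

**5.1. *Bounds on the lifetimes.*** The next theorem requires no moment and no regularity of the tails. Put

$$
\theta_d(N)=\int_1^N\mathcal E_d(u)\,\frac{du}u,\qquad \varepsilon_0=\mathbb P(|S_0/N-1|>1/2).
$$

The monotonicity properties of $\mathcal E_d$ give

$$
\mathcal E_d(N)/2\le\theta_d(N)\le\mathcal E_d(N)\log N . \tag{10}
$$

**THEOREM 5.1.** *Under* (A1), *the following hold for every* $N\ge2$.

(i) *For all* $d$ *and* $n$,

$$
\mathbb P(T_d\le n)\le\varepsilon_0+\frac{192\,n}{a_d^2\,\mathcal E_d(N)} .
$$

(ii) *For* $i\ne j$, $0<\delta\le a_i/4$ *and* $n=\lfloor449\,\theta_j(N)/(a_i^2\delta^3)\rfloor$,

$$
\mathbb P(T_j\le n<T_i)\ge1-\varepsilon_0-3\delta-\frac{204\,n}{a_i^2\,\mathcal E_i(N)} .
$$

(iii) *For* $i\ne j$,

$$
\mathbb P(T_j\ge T_i)\le\varepsilon_0+\frac{72}{a_i^2}\Big(\frac{\theta_j(N)}{\mathcal E_i(N)}\Big)^{1/4}.
$$

The proof is in Appendix B, and the constants are not optimized. Suppose that the initial sample is adequate and that some kernel is much better than kernel $j$. The theorem then says that the lifetime of $j$ is its effective sample size, up to constants and a logarithm, whatever the remaining kernels are. The worst kernels are therefore removed long before time $N$.

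**5.2. *A Rényi criterion in high dimension.*** Fix a model satisfying (A1) with all $m_d<\infty$. Run the algorithm on $\Omega^J$ with target $\pi^{\otimes J}$, kernels $q_d^{\otimes J}$ and $N=\lceil e^{RJ}\rceil$ points, where $R>0$. Define

$$
\Lambda_d(\beta)=\log\bar\pi(w_d^\beta),\qquad I_d(R)=\max_{0\le\beta\le1}\{\beta R-\Lambda_d(\beta)\}.
$$

Here $\Lambda_d(\beta)/\beta$ is the Rényi divergence of order $1+\beta$ between $\bar\pi$ and $\pi(dx)q_d(x,dy)$.

**COROLLARY 5.2.** *In this setting, suppose that the initial densities are positive and such that* $\varepsilon_0\to0$ *as* $J\to\infty$. *If* $I_i(R)>I_j(R)$ *for all* $j\ne i$, *then* $\mathbb P(\kappa_N=i)\to1$, *and* $J^{-1}\log T_j\to I_j(R)$ *in probability for every* $j\ne i$.

PROOF. The function $\Lambda_d$ is finite on $[-1,1]$, because $\bar\pi(1/w_d)=1$. Let $\Lambda_d^*$ be its convex conjugate. In the product model, the log-weight is a sum of $J$ i.i.d. terms. Cramér's theorem and Varadhan's lemma ([7], Theorems 2.2.3 and 4.3.1) therefore give

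$$
-\frac1J\log\mathcal E_d(N)\longrightarrow\sup_x\{\min(0,x-R)-\Lambda_d^*(x)\}.
$$

Write $\min(0,x-R)=\min_{\beta\in[0,1]}\beta(x-R)$. The expression is concave and upper semicontinuous in $x$, and affine in $\beta$ on a compact interval, so the supremum and the minimum can be exchanged [20]. The limit is thus $-I_d(R)$.

By (10), $\theta_d(N)$ has the same exponential rate as $\mathcal E_d(N)$. The first claim follows from Theorem 5.1(iii). The second follows from parts (i) and (ii), with $\delta$ fixed and arbitrarily small. $\square$

The derivative $\Lambda_d'(0)=\bar\pi(\log w_d)$ is the Kullback criterion of [9], evaluated at the single kernel $d$. By convexity, $I_d(R)>0$ exactly when $R>\Lambda_d'(0)$. So, for $R$ strictly between the two smallest Kullback divergences, the basic algorithm selects the Kullback-optimal kernel.

At the other extreme, $I_d(R)-R\to-\log m_d$ as $R\to\infty$. For large $R$, the algorithm therefore selects the kernel of smallest chi-square divergence, when that kernel is unique.

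## 6. Illustrations.

**EXAMPLE 1.** Let $\pi=\mathcal N(0,1)$ and $q_d(x,\cdot)=\mathcal N(x,s_d)$, with distinct variances $s_d$. A Gaussian integral gives

$$
\bar\pi(w_d^\beta)=s_d^{(1+\beta)/2}\{s_d(1+\beta)-\beta(2+\beta)\}^{-1/2}\qquad(0\le\beta<\beta_d).
$$

Here $\beta_d$ is the positive zero of the expression in braces, and the moment is infinite for $\beta\ge\beta_d$. The number $\beta_d$ increases strictly with $s_d$ and equals $1$ at $s_d=3/2$.

If some $s_d>3/2$, Corollary 4.2 gives

$$
p_d\propto a_d\,\frac{\sqrt{(2s_d-3)_+}}{s_d},
$$

so the most favored variance is $3$.

If all $s_d\le3/2$, every kernel has infinite variance. Under $\bar\pi$, $\log w_d$ equals a constant plus $\xi^2/(2\beta_d)$, minus a positive multiple of $\xi'^2$, for independent standard normals $\xi,\xi'$. Hence $\bar\pi(w_d>u)=u^{-\beta_d+o(1)}$ and $\mathcal E_d(N)=N^{\beta_d+o(1)}$. By Theorem 5.1(iii), the widest kernel survives with probability tending to one.

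**EXAMPLE 2.** Take independent proposals $q_d(x,y)=q_d(y)$ satisfying (A1). Suppose that, for some $b\in(0,1)$, $u^b\pi(w_d>u)\to k_d\in(0,\infty]$, with at least one $k_d$ finite. Then

$$
s^{-b}g_d(s)=\int_0^\infty\psi'(v)\,s^{-b}\pi(w_d>v/s)\,dv\longrightarrow k_d\int_0^\infty\psi'(v)v^{-b}\,dv ,
$$

by dominated convergence if $k_d<\infty$ and by Fatou's lemma otherwise. Thus (A2) holds, and $p_d\propto a_dk_d^{-1/b}$. The choice is made in $O(N^b)$ iterations.

**EXAMPLE 3.** Let $\pi=\mathcal N_2(0,I)$ and $a=(1/2,1/2)$, with the independent proposals

$$
q_1=\mathcal N_2\big(0,\operatorname{diag}(1/2,\,2)\big),\qquad q_2=\mathcal N_2\big(0,\operatorname{diag}(3/4,\,16)\big).
$$

Then $m_1=\infty$ and $m_2=12\sqrt{2/31}\approx3.05$. By Corollary 4.2, the basic algorithm ends with $q_2$ with probability tending to one.

The Rao–Blackwellized algorithm uses the weights $\omega=\pi/\{(1-u_t)q_1+u_tq_2\}$, where $u_t$ is the current weight of $q_2$. It too is absorbed at a single kernel. *We claim that it ends with* $q_1$ *with probability tending to one.*

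A direct computation gives $\pi(q_2/q_1)=2/3$. By Jensen's inequality,

$$
\pi\big(\log\{1-u+uq_2/q_1\}\big)\le\log(1-u/3),
$$

so the Kullback-optimal weight is $u=0$. Propositions 5.1 and 4.3 of [9] state that $u_t$ converges in probability, as $N\to\infty$, to a deterministic iterate, and that these iterates converge to the optimal weight. Their positivity and log-integrability hypotheses hold for Gaussian densities. So, for each $\varepsilon>0$, there is $t_0$ such that $\mathbb P(u_{t_0}\le\varepsilon)\to1$.

Suppose that $u_t\le0.1$, so that $\omega\le\pi/(0.9\,q_1)$. Let $S'$ be the sum of $N-1$ of the next weights. Isolating one point gives

$$
\mathbb E[u_{t+1}\mid u_t]\le u_t\Big\{\frac{2/3}{0.81}+N\,\mathbb P(S'<0.9N\mid u_t)\Big\}.
$$

Choose $M$ with $\pi(\pi/q_1>0.9M)\le0.05$. Then $\mathbb E[\min(\omega,M)\mid u_t]\ge0.95$, and Hoeffding's inequality makes the last probability exponentially small, uniformly in $u_t\le0.1$.

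For large $N$, the Markov chain $(u_t)_{t\ge t_0}$ is therefore a supermartingale until it exceeds $0.1$. It does so with probability at most $10\varepsilon+o(1)$, which proves the claim.

## 7. Conclusion and perspectives.

The basic $D$-kernel algorithm does adapt, on a time scale that fixed-iteration asymptotics cannot see. When some kernel has finite variance and $N$ is large, it removes all infinite variance kernels and chooses among the others in proportion to their effective sample sizes. Example 3 shows that Rao–Blackwellization can lose the first of these properties. The cost is slowness, and a final choice that is random and never a proper mixture.

Two questions are left open. Outside (A2), we do not determine the selection law among infinite variance kernels with comparable effective sample sizes. Our theorems also concern the choice of the proposal, and do not address the stability of the particle locations over unbounded horizons after that choice.

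## APPENDIX A: A MAXIMAL INEQUALITY

**LEMMA A.1.** *Let* $\tau$ *be an* $(\mathcal F_t)$*-stopping time such that* $Y_{t,d}\le2$ *for* $t<\tau$. *Let* $f_t:\Omega\to[0,1]$ *be* $\mathcal F_{t-1}$*-measurable random functions, and put*

$$
M_t=\sum_{r=1}^{t\wedge\tau}\{\Gamma_{r,d}(f_r)-Y_{r-1,d}\,\pi(f_r)\}.
$$

*Then, for* $0<\varepsilon\le1$,

$$
\mathbb P\Big(\max_{t\le n}|M_t|\ge\varepsilon\Big)\le\frac{12\,n}{\varepsilon^2\,\mathcal E_d(N)} .
$$

PROOF. Write $M=M'+M''$, where the martingales $M'$ and $M''$ collect the centered contributions of the points with $\omega\le N$ and $\omega>N$, respectively. On $\{r\le\tau\}$, the $r$th increment of $M'$ has conditional variance at most

$$
Y_{r-1,d}\,\Gamma_{r-1}(r_d(\cdot,N))\le2\,\Gamma_{r-1}(r_d(\cdot,N)).
$$

The $r$th increment of $M''$ has conditional $L^1$ norm at most $2\,\Gamma_{r-1}(r_d(\cdot,N))$. By (2), both $\mathbb E (M_n')^2$ and $\mathbb E|M_n''|$ are at most $2n/\mathcal E_d(N)$. Apply Doob's inequality to each at level $\varepsilon/2$. $\square$

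## APPENDIX B: PROOF OF THEOREM 5.1

*Part* (i). Let $\tau_d=\inf\{t:Y_{t,d}\notin[a_d/4,2]\}$, so that $\tau_d\le T_d$. Outside an event of probability $\varepsilon_0$, we have $Y_{0,d}\in[a_d/2,3/2]$. Lemma A.1 with $f_t\equiv1$ and $\varepsilon=a_d/4$ gives

$$
\mathbb P(\tau_d\le n)\le\varepsilon_0+\frac{192\,n}{a_d^2\,\mathcal E_d(N)} . \tag{11}
$$

*Part* (ii). Write $a=a_i$, $\theta=\theta_j(N)$ and $\gamma=a\delta^2/11$. Let $\tau=\tau_i\wedge\inf\{t:Y_t>1/\delta\}$. Starting from $\lambda_0=\delta$, define recursively

$$
u_t=N/\lambda_t,\qquad f_t=r_j(\cdot,u_t),\qquad \chi_t=\gamma\,\Gamma_t(f_t),\qquad \lambda_{t+1}=\lambda_t(1+\chi_t).
$$

For $t\ge1$, $\lambda_t$ and $f_t$ are $\mathcal F_{t-1}$-measurable. We show that $\lambda_tY_{t,j}$ stays small while $\lambda_t$ grows to order $N$.

*Step 1: a submartingale.* Put $s=\lambda_{t+1}Y_t/N$, $\alpha=\alpha_{t,j}$ and $h=h_{t,j}(s)$. Then

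$$
\mathbb E\big[e^{-\lambda_{t+1}Y_{t+1,j}}\mid\mathcal F_t\big]=(1-\alpha h)^N .
$$

Expanding the logarithm and using (3),

$$
-\log(1-\alpha h)\le\alpha h+\alpha^2\{-\log(1-h)-h\}\le\alpha h+\alpha^2(s-h)=\alpha s\{1-(1-\alpha)g_{t,j}(s)\}.
$$

For $t<\tau$, we have $1-\alpha\ge Y_{t,i}/Y_t\ge a\delta/4$ and

$$
g_{t,j}(s)\ge e^{-1}\min(1,Y_t)\,\eta_t(f_t)\ge e^{-1}\delta\,\Gamma_t(f_t).
$$

As $4e<11$, it follows that $(1-\alpha)g_{t,j}(s)\ge\chi_t$. Since $\lambda_{t+1}(1-\chi_t)\le\lambda_t$, the process $V_t=\exp(-\lambda_{t\wedge\tau}Y_{t\wedge\tau,j})$ is a submartingale. Hence

$$
\mathbb E(1-V_t)\le\mathbb E(1-V_0)\le\delta . \tag{12}
$$

*Step 2: growth of* $\lambda_t$. For $t<\tau$, we have $\chi_t\le1$. Because $\mathcal E_j(u)/u$ is nonincreasing,

$$
\int_{u_{t+1}}^{u_t}\mathcal E_j(u)\frac{du}u\ge\mathcal E_j(u_t)\frac{\chi_t}{1+\chi_t}\ge\frac\gamma2\,\mathcal E_j(u_t)\,\Gamma_t(f_t).
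$$

Apply Lemma A.1 to kernel $i$, with $\varepsilon=1$ and the functions $f_t\,\mathcal E_j(u_t)/\mathcal E_j(u_0)$. These take values in $[0,1]$ and have $\pi$-integral $1/\mathcal E_j(u_0)$. Since $\Gamma_t\ge\Gamma_{t,i}$, we obtain on $\{\tau>n\}$, outside an event of probability at most $12n/\mathcal E_i(N)$,

$$
\int_{u_{n-1}}^{u_0}\mathcal E_j(u)\frac{du}u\ge\frac\gamma2\Big\{(n-2)\frac a4-\mathcal E_j(u_0)\Big\}\ge\frac{5\theta}\delta . \tag{13}
$$

The last inequality uses $\mathcal E_j(u_0)\le\mathcal E_j(N)/\delta\le2\theta/\delta$ and $n-2\ge448\,\theta/(a^2\delta^3)$. The latter holds because $\theta\ge1/2$ and $\delta\le1/4$.

Next, $\min(w,w^2)\ge w^2/(1+w)$, so Jensen's inequality under the proposal gives $\mathcal E_j(1)\le2$. Using also $2\log(4/a)\le2\log(1/\delta)\le1/\delta\le2\theta/\delta$, we get

$$
\int_{a/4}^{u_0}\mathcal E_j(u)\frac{du}u\le2\log\frac4a+\theta+\frac{\mathcal E_j(N)}\delta\le\frac{5\theta}\delta .
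$$

Thus (13) forces $u_{n-1}\le a/4$.

*Step 3: extinction.* Let $B=\{\tau>n-1,\ u_{n-1}\le a/4\}\in\mathcal F_{n-1}$. On $B$ we have $Y_{n-1}\ge a/4$, and so $N\alpha_{n-1,j}\le\lambda_{n-1}Y_{n-1,j}$. Kernel $j$ is alive at time $n$ only if one of the $N$ labels equals $j$. Since $\min(1,x)\le2(1-e^{-x})$, (12) gives

$$
\mathbb P(B,\ T_j>n)\le\mathbb E\big[\min(1,\lambda_{n-1}Y_{n-1,j})\,\mathbb I_B\big]\le2\delta .
$$

Add to this the exceptional probability of Step 2, the bound (11) for $\tau_i$, and $\mathbb P(\sup_tY_t>1/\delta)\le\delta$. As $\tau>n$ implies $T_i>n$, this proves (ii).

*Part* (iii). Take $\delta=18\,a^{-1}\{\theta/\mathcal E_i(N)\}^{1/4}$. If $\delta>a/4$, the stated bound exceeds one. Otherwise (ii) applies. Since $204\cdot449\le18^4$, it gives $\mathbb P(T_j\ge T_i)\le\varepsilon_0+4\delta$, which implies the claim. $\square$
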